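# Minimax R-estimators and the limits of convex estimation in the linear model with asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimax variance problem for regression slopes when the errors need not be symmetric. The competitors are all estimators that minimize a non-random convex function of the residuals, invariant under permutations and shifts. For Gaussian regressors of fixed dimension, and positive error densities with finite Fisher information, we prove the following. (a) An R-estimator is exactly minimax under ε-contamination of the logistic law for every ε, under ε-contamination of the Laplace law for ε = 1 − 2/q (q = 3, 4, …), and in all Kolmogorov and Lévy neighbourhoods. (b) Under ε-contamination of any symmetric, strongly unimodal law, the minimax variance strictly exceeds Huber's bound. (c) At the contaminated normal, the Wilcoxon estimator is within a factor 1.77 of minimax for every ε. The best list of k ≤ 1/(1 − ε) convex estimators has maximum variance of exact order $k^{-2}(1-\varepsilon)^{-4}$. (d) For every strongly unimodal law, the Wilcoxon estimator is asymptotically minimax as ε → 1.

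*Keywords:* Asymmetric contamination, convex dispersion, minimax variance, rank regression.

## 1. Introduction

In the linear model

$$y_i=\theta_0+x_i^{\mathrm T}\theta+e_i,\qquad 1\le i\le n,\quad \theta\in\mathbb R^p,$$

the R-estimator of Jaeckel (1972) minimizes the dispersion $D_J(r)=\sum_i a(i)r_{(i)}$ of the residuals $r=y-X\theta$. Here the $a(i)$ are centred scores generated by a nondecreasing function $J$.

More generally, a *convex criterion* is a sequence $D=(D_n)$ of non-random functions $D_n:\mathbb R^n\to\mathbb R$ such that, for all large $n$:

(i) $D_n$ is convex;

(ii) $D_n(r)$ is unchanged if the coordinates of $r$ are permuted, or if a constant is added to all of them;

(iii) $D_n(r)>D_n(0)$ unless $r$ is constant.

The estimate $\hat\theta$ is any measurable minimizer of $D_n(y-X\theta)$. Besides $D_J$, examples are least squares, convex M-estimation with an intercept, Huber's Proposal 2, and composite quantile regression. A criterion need not be smooth or additive, and it may be tuned to the scale and shape of the assumed error law.

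Wang and Wiens (1992) asked which scores minimize the maximum asymptotic variance over a neighbourhood of the assumed law. Their answer rests on Wiens (1990), which extended Jaeckel (1971), Collins (1983) and Collins and Wiens (1989). In contamination, Kolmogorov and Lévy neighbourhoods, an R-estimator attains the bound of Huber (1964) exactly when the least informative law is strongly unimodal. See also Sacks and Ylvisaker (1982). That theory concerns symmetric errors, and in it an R-estimator can at best tie with the best M-estimator.

Slopes are consistently estimable without symmetry, so the variance problem remains meaningful over the full neighbourhood. We show that its solution then changes. Under contamination Huber's bound is out of reach for every convex criterion. At the logistic model the best of all these criteria is a rank dispersion, whatever the amount of contamination.

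Li and Zamar (1996) allowed asymmetric contamination, within a class of generalized M-estimators. Feng, Kao, Xu and Samworth (2024) found the best convex additive loss at a single error law, and Tu, Wu, Zhang and Zhou (2026) treated optimal non-monotone rank scores. For uncontaminated errors located at a known point, d'Orsi, Novikov and Steurer (2020) showed that Huber's loss has squared error of order $(1-\varepsilon)^{-2}p/n$. Lower bounds for additive convex losses in other contamination models appear in Chen, Koehler, Moitra and Yau (2020) and Compton and Schramm (2026).

Section 2 states the problems, Section 3 contains the results and proofs, and Section 4 gives some numerical values.

## 2. Optimality criteria

The errors are i.i.d. with d.f. $F\in\mathcal F$, the class of laws having an everywhere positive, absolutely continuous density $f$ and finite Fisher information $I(F)$. All neighbourhoods are taken inside $\mathcal F$. Put

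$$Q_F=F^{-1},\qquad \psi_F=-f'/f,\qquad h_F=f\circ Q_F,\qquad \varphi_F=\psi_F\circ Q_F=-h_F'.$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Let $\mathcal H$ be the space of absolutely continuous $h$ with $h(0)=h(1)=0$, normed by $\|h'\|<\infty$. Then $h_F\in\mathcal H$ and $I(F)=\|h_F'\|^2$. The law $F$ is strongly unimodal iff $h_F$ is concave.

Let $\mathcal J$ be the cone of nondecreasing, square integrable functions with integral zero. For $h\in\mathcal H$ and $J\in\mathcal J$ we have $\langle J,-h'\rangle=\int h\,dJ$. Define

$$N(h)=\sup\Big\{\int h\,dJ:\ J\in\mathcal J,\ \|J\|\le1\Big\}.$$

The functional $N$ is sublinear and nondecreasing in $h$, and $N(h)\le\|h'\|$. It is standard that the projection of $-h'$ on $\mathcal J$ is $-\hat h'$, where $\hat h$ is the least concave majorant of $h$. Thus $N(h)=\|\hat h'\|$. The quantity $N(h_F)^2$ is the antitonic information of Feng et al. (2024).

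We take the $x_i$ to be i.i.d. $N(0,C)$, independent of the errors, with $p$ fixed. By equivariance we may put $C=I$. The asymptotic variance of a criterion is

$$V(D,F)=\sup_{L>0}\ \limsup_{n\to\infty}E\min\{L,\ n|\hat\theta-\theta|^2/p\}.$$

This does not presuppose a limit law. For $0\ne J\in\mathcal J$, the R-estimator satisfies $\sqrt n(\hat\theta-\theta)\to N(0,V(J,F)C^{-1})$ in law, where

$$V(J,F)=\|J\|^2\Big/\Big(\int h_F\,dJ\Big)^2$$

(Jurečková, 1971; Jaeckel, 1972; Heiler and Willers, 1988). Hence $V(D_J,F)=V(J,F)$. This formula holds for the usual fixed designs too; normality of the regressors is needed only for our lower bounds on general criteria.

For a class $\mathcal G\subset\mathcal F$ we pose three problems.

**(P1)** Find $V_R=\inf_J\sup_{F\in\mathcal G}V(J,F)$ and the minimax scores, whether or not there is a saddlepoint.

As Wang and Wiens observed, the same scores maximize the minimum asymptotic power of the associated test.

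**(P2)** Find $V_C=\inf_D\sup_{F\in\mathcal G}V(D,F)$, and decide whether an R-estimator attains it.

**(P3)** Compare $V_C$ with the information bound $V_I=1/\inf_{\mathcal G}I(F)$. Do the same for

$$V^{(k)}=\inf_{D^1,\dots,D^k}\ \sup_{F\in\mathcal G}\ \min_jV(D^j,F),$$

in which an oracle who knows $F$ chooses from a list of $k$ criteria. Note that $V^{(1)}=V_C$.

Our main concern is the contamination neighbourhood of a law $G\in\mathcal F$ with density $g$:

$$\mathcal G_\varepsilon(G)=\{F\in\mathcal F: F=\alpha G+\varepsilon H,\ H\text{ any d.f.}\},\qquad \alpha=1-\varepsilon\in(0,1).$$

For $0\le s\le\varepsilon$ put

$$B_s=[s,s+\alpha],\qquad h_s(t)=\alpha\,h_G\big((t-s)/\alpha\big)\,1_{B_s}(t).$$

The interval $B_s$ holds the ranks of the good observations when mass $s$ of the contamination lies far to the left and the rest far to the right. For a probability measure $\nu$ on $[0,\varepsilon]$, put $h_\nu=\int h_s\,d\nu(s)$.

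## 3. Solutions to the optimality problems

### Solution to problem (P1)

A *state* is a pair $(K,s)$, where $s\in[0,\varepsilon]$ and $K\in\mathcal H$ is concave on $[0,1]$ and affine on $B_s$. Thus $Y=-K'$ is nondecreasing, with a constant value $Y_s$ on $B_s$.

To a state and a number $\Lambda>0$ we attach the law $F_\Lambda=\alpha G+\varepsilon H\in\mathcal G_\varepsilon(G)$, where $H$ is the law of

$$\Lambda\,(Y(U)-Y_s)+\Lambda^{1/2}(U-s)+\Lambda^{1/4}\xi .$$

Here $U$ is uniform on $[0,1]\setminus B_s$, and $\xi$ is an independent standard normal variable.

**Lemma 1.** *As $\Lambda\to\infty$, $h_{F_\Lambda}\to h_s$ in $\mathcal H$. If $G$ has finite variance, then also $Q_{F_\Lambda}/\Lambda\to Y-Y_s$ in $L^2$.*

**Proof.** The density of $H$ tends uniformly to zero, and $\varepsilon H(x)\to s$ for every $x$. So $Q_{F_\Lambda}(t)$ tends to $Q_G((t-s)/\alpha)$ in the interior of $B_s$, and to $\pm\infty$ outside $B_s$. Therefore $h_{F_\Lambda}\to h_s$ a.e. By convexity of Fisher information,

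$$\|h_{F_\Lambda}'\|^2\le\alpha I(G)+\varepsilon\Lambda^{-1/2}\to\|h_s'\|^2 .$$

This gives weak, and then strong, convergence in $\mathcal H$.

If $G$ has finite variance, the obvious coupling shows that the law of $e/\Lambda$ converges in quadratic Wasserstein distance to the law with quantile function $Y-Y_s$. That is the second assertion. □

**Theorem 1.** *For any nonempty $\mathcal G\subset\mathcal F$, let $\kappa$ be the infimum of $N$ over the convex hull of $\{h_F:F\in\mathcal G\}$. Then $V_R=\kappa^{-2}$. If $\kappa>0$, minimax scores $J_0$ exist and are unique up to a positive factor.*

*If $\mathcal G=\mathcal G_\varepsilon(G)$ with $G$ unimodal, then*

$$\inf_{F\in\mathcal G}\int h_F\,dJ=\min_s\int h_s\,dJ,\qquad \kappa=\min_\nu N(h_\nu),\tag{3.1}$$

*and $J_0=-\hat h_\nu'$ for any minimizing $\nu$.*

**Proof.** We use a minimum norm argument of the kind familiar from maximin efficiency (Gastwirth, 1966). Let $\mathcal J^\circ$ be the polar cone of $\mathcal J$, and let $\mathcal C$ be the closure of $\operatorname{conv}\{\varphi_F\}-\mathcal J^\circ$. Since $N(h)$ is the distance from $-h'$ to $\mathcal J^\circ$, the point $J_0$ of $\mathcal C$ nearest the origin has norm $\kappa$.

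We have $\langle J_0,\varphi_F-z\rangle\ge\kappa^2$ for all $F\in\mathcal G$ and $z\in\mathcal J^\circ$. It follows that $J_0\in\mathcal J$ and $\inf_F\langle J_0,\varphi_F\rangle\ge\kappa^2$. On the other hand, every $J\in\mathcal J$ satisfies

$$\inf_F\langle J,\varphi_F\rangle\le\langle J,J_0\rangle\le\kappa\|J\|.$$

For $\kappa>0$, equality forces $J\propto J_0$. This proves the first part.

Now let $F=\alpha G+\varepsilon H$, let $x_0$ be a mode of $G$, and put $s=\varepsilon H(x_0)$. For $x\le x_0$ we have $(F(x)-s)/\alpha\le G(x)$, and $h_G$ is nondecreasing up to $G(x_0)$. Hence $h_s(F(x))\le\alpha g(x)\le f(x)$. The case $x\ge x_0$ is symmetric, so

$$h_F\ge h_s.\tag{3.2}$$

Conversely, each $h_s$ is a limit of functions $h_F$, by Lemma 1 with $K=0$. This gives (3.1). The minima exist because $s\mapsto h_s$ is continuous into $\mathcal H$. For a minimizing $\nu$, the function $-\hat h_\nu'$ lies in $\mathcal C$ and has norm $\kappa$, so it equals $J_0$. □

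In particular, the Wilcoxon scores $J(t)=t-\frac12$ have maximum variance

$$V_W=\frac1{12\,\alpha^4\,(\int g^2)^2}.$$

### A lower bound for convex criteria

We identify $z\in\mathbb R^n$ with the step function equal to $z_i$ on $((i-1)/n,i/n]$, and write $z^\uparrow$ for its increasing rearrangement.

Let $a$ be a subgradient of $D_n$ at $r$. Shift invariance gives $\sum a_i=0$. Comparing $r$ with a transposition of itself gives $(a_i-a_j)(r_i-r_j)\ge0$. So one permutation sorts both $a$ and $r$, and $a^\uparrow\in\partial D_n(r^\uparrow)\cap\mathcal J$. By (iii), $a\ne0$ unless $r$ is constant. The next lemma shows that these subgradients limit the precision of $\hat\theta$ just as scores do.

**Lemma 2.** *Let $F\in\mathcal F$ and $\kappa>0$. Suppose that along a subsequence of sample sizes, with probability tending to one,*

$$\langle a,\varphi_F\rangle\le\kappa\|a\|\quad\text{for all }|b|\le n^{-1/4}\text{ and all }a\in\partial D_n\big((e-Xb)^\uparrow\big)\cap\mathcal J.$$

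*Then $V(D,F)\ge\kappa^{-2}$. In particular, every convex criterion has $V(D,F)\ge N(h_F)^{-2}$.*

**Proof.** Assume $V(D,F)<\infty$, so that $\sqrt n(\hat\theta-\theta)$ is tight. Take $\theta_0=0$, and write $X=(u,X_2)$ with $u$ the first column.

Let $\hat b$ minimize $D_n(y-X_2b)$ over $|b|\le n^{-1/4}$, and put $r=y-X_2\hat b$. The optimality condition supplies $a\in\partial D_n(r)$ with $a^{\mathrm T}X_2(b-\hat b)\le0$ throughout this ball. Choose $\hat b$ and $a$ as measurable functions of $(y,X_2)$. Then

$$D_n(y-tu-X_2b)\ge D_n(r)-t\,a^{\mathrm T}u\qquad(t\in\mathbb R,\ |b|\le n^{-1/4}).$$

So if $a^{\mathrm T}u<0$, every minimizer $(t,b)$ has $t\le0$ or $|b|>n^{-1/4}$.

First let $\theta=0$, and put $\psi=(\psi_F(y_i))_{i\le n}$. When rearranged by the permutation sorting $r$ and $a$, the vector $\psi$ tends in probability to $\varphi_F$ in $L^2$. Indeed, the corresponding statement holds for a bounded Lipschitz function in place of $\psi_F$, because $\|r-e\|\to0$ and $r^\uparrow\to Q_F$ in measure. It extends to $\psi_F$ by approximation in $L^2(F)$. The hypothesis therefore gives

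$$\frac{a^{\mathrm T}\psi}{\sqrt n\,|a|}\le\kappa+o_P(1).\tag{3.3}$$

Next let $\theta=(\delta/\sqrt n,0,\dots,0)$ with $\delta>0$. By local asymptotic normality (Hájek and Šidák, 1967), its likelihood ratio with respect to $\theta=0$ differs by $o_P(1)$ from

$$\exp\big(\delta u^{\mathrm T}\psi/\sqrt n-\delta^2|\psi|^2/(2n)\big).$$

Both variables have mean one, as does their limit law. Their difference thus tends to zero in $L^1$. Under the second density, $u$ is $N(\delta\psi/\sqrt n,I)$ given $(y,X_2)$, and the law of $(y,X_2)$ is unchanged. By (3.3),

$$P_\theta(a^{\mathrm T}u<0)=E_0\,\Phi\Big(-\frac{\delta\,a^{\mathrm T}\psi}{\sqrt n\,|a|}\Big)+o(1)\ge\Phi(-\delta\kappa)-o(1).$$

The set of minimizers, translated by $-\theta$, depends only on $(X,e)$. Together with tightness this gives

$$\liminf P\big(\sqrt n(\hat\theta_1-\theta_1)\le-\delta\big)\ge\Phi(-\delta\kappa)$$

along the subsequence. The same argument applies to the upper tail and to every coordinate. Integrating these tail bounds, with Fatou's lemma and the concavity of $\min\{L,\cdot\}$, yields $V(D,F)\ge\kappa^{-2}$. □

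Convexity also ties together the subgradients at different error laws. Call a finite family of states *closed at level $\kappa$* if, for each member $(K,s)$, there are $\beta>0$ and a convex combination $Z$ of the functions in the family such that

$$N\big(h_s-\beta(Z-K)\big)\le\kappa.\tag{3.4}$$

**Lemma 3.** *Let $G$ have finite variance, let a family of states be closed at level $\kappa$, and let $\kappa'>\kappa$. For all $\Lambda$ above a threshold that does not depend on $D$, every convex criterion $D$ has $V(D,F_\Lambda)\ge\kappa'^{-2}$ at one of the laws attached to the family. Hence $V_C\ge\kappa^{-2}$ in $\mathcal G_\varepsilon(G)$.*

**Proof.** Choose $\eta>0$ so that $\kappa+(2\beta+1)\eta\le\kappa'$ for all the values of $\beta$ in (3.4). By Lemma 1, for large $\Lambda$ each state satisfies

$$\|h_{F_\Lambda}'-h_s'\|<\eta,\qquad\|Q_{F_\Lambda}/\Lambda+Y_s+K'\|<\eta/2.$$

Define

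$$m_n(K)=\min\{D_n(\Lambda z):z\in\mathbb R^n,\ \|z+K'\|\le\eta\}.$$

This function is convex in $K$, and for large $n$ it is finite on the family. Some state $(K,s)$ maximizes $m_n$ over the family for infinitely many $n$. Fix this state, with its $\beta$, $Z$ and $F=F_\Lambda$, and consider only these $n$.

Since $F$ has finite variance, $\|e^\uparrow-Q_F\|\to0$ in probability. Sorting is a contraction. So with probability tending to one, every $r=e-Xb$ with $|b|\le n^{-1/4}$ is such that $z_1=r^\uparrow/\Lambda+Y_s$ lies within $\eta$ of $-K'$. Then

$$D_n(r^\uparrow)=D_n(\Lambda z_1)\ge m_n(K)\ge m_n(Z)=D_n(\Lambda z_2)$$

for some $z_2$ within $\eta$ of $-Z'$.

Any $a\in\partial D_n(r^\uparrow)\cap\mathcal J$ therefore has $\langle a,z_2-z_1\rangle\le0$, whence $\int(Z-K)\,da\le2\eta\|a\|$. By (3.4),

$$\langle a,\varphi_F\rangle\le\int h_s\,da+\eta\|a\|\le(\kappa+2\beta\eta+\eta)\|a\|.$$

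Now apply Lemma 2. □

### Solution to problem (P2)

**Theorem 2.** *In each of the following cases $V_C=V_R$, so that an R-estimator is minimax among all convex criteria.*

(a) *$\mathcal G=\mathcal G_\varepsilon(G)$, with $G$ logistic and any $\varepsilon\in(0,1)$.*

(b) *$\mathcal G=\mathcal G_\varepsilon(G)$, with $g(x)=\frac12e^{-|x|}$ and $\varepsilon=1-2/q$ for an integer $q\ge3$. Here $V_C=q^2(q^2-1)/12$, and $J_0$ is a step function with equal jumps at $1/q,\dots,(q-1)/q$.*

(c) *The quantile functions of the members of $\mathcal G$ form a convex set. This holds for all Kolmogorov, Lévy and Wasserstein neighbourhoods.*

**Proof.** Only $V_C\ge V_R$ needs proof.

(a) For the standard logistic law, $h_G(u)=u(1-u)$. So on $B_s$ the function $h_s$ has the same second derivative as $K^*(t)=t(1-t)/\alpha$. The difference $K_s=K^*-h_s$ is $K^*$ with its arc over $B_s$ replaced by the chord. Thus $(K_s,s)$ is a state.

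Let $\nu$ have finite support, and put $Z=\int K_s\,d\nu(s)=K^*-h_\nu$. For every $s$,

$$h_s-(Z-K_s)=h_\nu.\tag{3.5}$$

The states indexed by the support of $\nu$ are therefore closed at level $N(h_\nu)$. Lemma 3 gives $V_C\ge N(h_\nu)^{-2}$. By (3.1) and continuity, the supremum over such $\nu$ is $V_R$.

(b) Now $h_s$ is a tent of height $1/q$. Let $K^*$ be the polygon with vertices $(j/q,\,j(q-j)/q)$, $0\le j\le q$. Its slope drops by 2 at each interior vertex, and $\|K^{*\prime}\|^2=(q^2-1)/3$.

For $s=(j-1)/q$, $1\le j<q$, the pair $(K^*-h_s,s)$ is a state, and (3.5) holds again. Give these values of $s$ weights proportional to $j(q-j)$. Then $h_\nu=6K^*/(q(q^2-1))$, and Lemma 3 gives $V_C\ge q^2(q^2-1)/12$.

For $J=-K^{*\prime}$ we have $\int h_s\,dJ=2/q$ for every $s\in[0,\varepsilon]$. By (3.1), these scores attain the bound.

(c) Let $h=\sum\nu_ih_{F_i}$ be a convex combination with $F_i\in\mathcal G$. The law $F\in\mathcal G$ with $Q_F=\sum\nu_iQ_{F_i}$ has

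$$h_F=\Big(\sum\nu_i/h_{F_i}\Big)^{-1}\le h.$$

(This use of the convexity of the reciprocal is in the spirit of Gastwirth and Wolff, 1968.) By Lemma 2, $V(D,F)\ge N(h)^{-2}$ for every $D$. Theorem 1 now gives $V_C\ge V_R$.

A weighted harmonic mean is a Lipschitz function of its arguments, so $\mathcal F$ is closed under averaging of quantile functions. A Kolmogorov or Lévy constraint confines each $Q_F(t)$ to an interval, and a Wasserstein constraint confines $Q_F$ to a norm ball. These constraints are convex. □

**Remark.** The scores in (b) are those of the composite quantile regression estimator of Zou and Yuan (2008), with $q-1$ equally spaced quantiles.

**Example 1.** Let $G$ be standard logistic, let $\varepsilon\le3-2\sqrt2\approx0.1716$, and put $\omega=\sqrt{2\varepsilon}$. The minimax scores are the Winsorized Wilcoxon scores

$$J_0(t)=\frac2\alpha\Big[\operatorname{median}\Big(\frac\omega2,\ t,\ 1-\frac\omega2\Big)-\frac12\Big],$$

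and

$$V_C=V_R=\frac{3\alpha^2}{(1-\omega)^2(1+2\omega)}.\tag{3.6}$$

To verify this, let $\nu$ put mass $\frac12$ at each of $0$ and $\varepsilon$. On $[\varepsilon,\alpha]$ we have $\alpha h_\nu(t)=t(1-t)-\varepsilon/2$. The tangent to this parabola from the origin has slope $1-\omega$ and touches at $\omega/2$. On $[0,\varepsilon]$ we have $\alpha h_\nu(t)\le\alpha t/2\le(1-\omega)t$, by the restriction on $\varepsilon$. Hence $J_0=-\hat h_\nu'$.

The measure $dJ_0$ is carried by $[\varepsilon,\alpha]$, where $h_s(t)$ is concave in $s$. So $\int h_s\,dJ_0$ is least at $s=0$ and $s=\varepsilon$. By symmetry it equals $\int h_\nu\,dJ_0=\|J_0\|^2$ there. Thus $V_R=\|J_0\|^{-2}$, which is (3.6).

**Remark.** In Example 1, every M-estimator with an intercept and a bounded, continuous, nondecreasing $\psi$ has maximum variance strictly greater than (3.6).

To see this, recall that its variance at $F$ is $V(T_F,F)$, where $T_F=\psi(Q_F-\mu_F)$ and $\mu_F$ makes $\int T_F=0$. Suppose its maximum variance were at most (3.6). Take the laws attached to $(K_s,s)$ for $s=0,\varepsilon$, and let $\Lambda\to\infty$ along a sequence on which $\mu_F\to\mu_s\in[-\infty,\infty]$.

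If $\mu_s$ were infinite, $T_F$ would tend to a nonzero constant on $B_s$, and the variance would tend to infinity. So $\mu_s$ is finite and $T_F\to T_s$, where $T_s(s+\alpha G(x))=\psi(x-\mu_s)$.

Monotonicity of $\psi$ gives $\langle T_F-T_{\tilde F},Q_F-Q_{\tilde F}\rangle\ge0$ for any two of these laws. Dividing by $\Lambda$ and using Lemma 1, we get $\int(h_0-h_\varepsilon)\,d(T_0-T_\varepsilon)\le0$. Hence

$$\|J_0\|\big(\|T_0\|+\|T_\varepsilon\|\big)\le\int h_0\,dT_0+\int h_\varepsilon\,dT_\varepsilon\le\int h_\nu\,d(T_0+T_\varepsilon)\le\langle J_0,T_0+T_\varepsilon\rangle .$$

So $T_0$ and $T_\varepsilon$ are positive multiples of $J_0$. They have the same supremum, and are therefore equal. This forces $\alpha G(x+\mu_0)=\varepsilon+\alpha G(x+\mu_\varepsilon)$ on an interval, and by analyticity everywhere. Letting $x\to-\infty$ gives a contradiction.

### Solution to problem (P3)

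Put $\Gamma(t,\tau)=\min(t,\tau)-t\tau$. The inner product in $\mathcal H$ of $h$ with $\Gamma(\cdot,\tau)$ is $h(\tau)$.

**Theorem 3.** *If $G$ is symmetric and strongly unimodal, then $V_C>V_I$ in $\mathcal G_\varepsilon(G)$ for every $\varepsilon\in(0,1)$.*

**Proof.** The least informative law $G_0$ of Huber (1964) has density $\alpha g$ on a central interval and exponential tails. Equivalently, $\bar h=h_{G_0}$ is the least concave majorant of $h_{\varepsilon/2}$. It is symmetric about $\frac12$, and $\bar h(t)=\lambda t$ on $[0,t_0]$ for some $\lambda>0$ and $t_0>\varepsilon/2$. Put $I_0=\|\bar h'\|^2=1/V_I$.

Choose $0<\eta<\min(\varepsilon/2,\,t_0-\varepsilon/2)$ and let $s=\varepsilon/2-\eta$. Continue $\bar h$ linearly beyond 1, and put

$$w(t)=\bar h(t+\eta)+\lambda\eta(2t-1).$$

Then $w$ is a concave member of $\mathcal H$, with $\|w'\|^2=I_0-4\lambda^2\eta^2$. Let

$$K_1=\frac{\lambda\eta}{\varepsilon-s}\,\Gamma(\cdot,s+\alpha),\qquad K_2=\frac{\lambda\eta}{s}\,\Gamma(\cdot,s).$$

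On $B_s$ we have $K_1-K_2=\lambda\eta(2t-1)$, and so $h_s+K_1-K_2\le w$ there. The left side is affine on each of the two remaining intervals, so the inequality holds throughout $[0,1]$. For small $\delta>0$ it follows that

$$N\big(h_s-((1-\delta)K_2-K_1)\big)^2<I_0.$$

Also $\langle\bar h',K_1'\rangle=\langle\bar h',K_2'\rangle=\lambda^2\eta$. Since $h_{\varepsilon/2}\le\bar h$, for small $\beta>0$ we get

$$N\big(h_{\varepsilon/2}-\beta(K_1-(1-\delta)K_2)\big)^2\le I_0-2\beta\delta\lambda^2\eta+O(\beta^2)<I_0 .$$

The two states $(K_1,s)$ and $((1-\delta)K_2,\varepsilon/2)$ are thus closed at a level below $\sqrt{I_0}$. Apply Lemma 3. □

**Remark.** In particular, the symmetry of the errors cannot be dropped from the contamination case of Theorem 3 of Wang and Wiens (1992). The loss is due to the use of one fixed convex criterion: adaptive estimators of the slopes attain $1/I(F)\le V_I$ at each $F$ (Bickel, 1982).

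For the normal model we need an elementary inequality. For $0<\ell\le1$ and $m\in[\ell/2,1-\ell/2]$, let $b_m$ be the probability density

$$b_m(t)=6\ell^{-3}\big(\ell^2/4-(t-m)^2\big)^+ .$$

**Lemma 4.** *Let $\nu$ be the law of a Beta$(2,2)$ variable clipped to $[\ell/2,1-\ell/2]$. Then $\int b_m(t)\,d\nu(m)\le\frac{15}2t(1-t)$ on $[0,1]$.*

**Proof.** Write the integral as $6\rho(t)$. By symmetry it suffices to prove $\rho(t)\le\frac54t(1-t)$ for $t\le\frac12$.

If $\ell\le t\le1-\ell$, the atoms of $\nu$ do not contribute, and Jensen's inequality gives $\rho(t)\le t(1-t)$.

If $t\le\min(\ell,1-\ell)$, put $x=t/\ell$. Integration gives

$$\rho(t)=t\Big[\Big(\tfrac34+\tfrac34x-\tfrac12x^3\Big)-\ell\Big(\tfrac14+\tfrac12x+\tfrac12x^2-\tfrac15x^4\Big)\Big].$$

The first parenthesis is at most $(3+\sqrt2)/4<\frac98$. The second is at least $x$, since $\frac14-\frac12x+\frac3{10}x^2>0$. So $\rho(t)\le t(\frac98-t)\le\frac54t(1-t)$.

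Finally let $t>d:=1-\ell$. Then $t$ lies in the support of every $b_m$, and

$$\rho(t)=\ell^{-3}\big[t(1-t)-(1-\ell^2)/4-\operatorname{Var}\nu\big],\qquad 4\operatorname{Var}\nu=d^2-d^3+d^5/5 .$$

The ratio $\rho(t)/(t(1-t))$ is greatest at $t=\frac12$, where it is at most $(1-2d+d^3)/(1-d)^3$. This does not exceed $\frac54$, because

$$5(1-d)^3-4(1-2d+d^3)=(1-d)(1-3d)^2.\qquad\square$$

**Theorem 4.** *In $\mathcal G_\varepsilon(\Phi)$, where $V_W=\pi/(3\alpha^4)$, we have*

$$V^{(k)}\ge\frac{9\pi}{50}\,\frac{V_W}{k^2}$$

*for every $\varepsilon\in(0,1)$ and every $k\ge1$. If $k\le1/\alpha$, then also $V^{(k)}\le12V_W/k^2$. In particular, $V_C\le V_W<1.77\,V_C$ for every $\varepsilon$.*

**Proof.** If $\alpha>\sqrt\pi/2$, the asserted lower bound is less than 1, whereas $V(D,\Phi)\ge1$ by Lemma 2. So assume that $\ell=2\alpha/\sqrt\pi\le1$.

Since $h_\Phi''=-1/h_\Phi\le-\sqrt{2\pi}$, we have $h_\Phi(\frac12+x)\le(1-\pi x^2)/\sqrt{2\pi}$. Hence, for $m\in[\ell/2,1-\ell/2]$,

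$$h_{m-\alpha/2}\le Sb_m,\qquad S=\frac{2\sqrt2}{3\pi}\,\alpha^2 .$$

Put $K_m(t)=6S\ell^{-3}t(1-t)-Sb_m(t)$. As in Theorem 2(a), $(K_m,m-\alpha/2)$ is a state. By the computation (3.5), any finite set of these states is closed at level $N(S\bar b)$, where $\bar b$ is any convex combination of the corresponding $b_m$.

Condition the law $\nu$ of Lemma 4 on a set of probability at least $1/k$. The resulting mixture $\bar b$ is at most $\frac{15}2k\,t(1-t)$, so

$$N(S\bar b)\le\kappa:=\frac{15kS}{2\sqrt3},\qquad\text{where}\quad\kappa^{-2}=\frac{9\pi}{50}\,\frac{V_W}{k^2}.$$

Fix $\delta>0$, and round $m$ to a finite grid so fine that each $Sb_m$ moves by at most $\delta$ in $\mathcal H$. Every set of grid points of probability at least $1/k$ then gives a family closed at level $\kappa+\delta$. Choose one $\Lambda$ for which Lemma 3 applies, with $\kappa'=\kappa+2\delta$, to all of these finitely many families.

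Suppose $\min_jV(D^j,F)<\kappa'^{-2}$ for every $F$ in the neighbourhood. Then a single $D^j$ satisfies this inequality at the laws attached to a set of grid points of probability at least $1/k$. This contradicts Lemma 3. Letting $\delta\to0$ proves the lower bound.

For the upper bound, let $J_j$ be the identity function clipped to $[(j-1)\varepsilon/k,\ j\varepsilon/k+\alpha]$ and then centred, for $1\le j\le k$. Each interval has length at most $2/k$, so $\|J_j\|\le1/k$. Each $B_s$ lies in one of them. By (3.2), every $F$ in the neighbourhood therefore has $\int h_F\,dJ_j\ge\alpha^2\int g^2$ for some $j$. □

**Remark.** For the normal model $\alpha^{-2}\le V_I\le\frac\pi2\alpha^{-2}$. The first inequality holds because $N(0,\alpha^{-2})$ lies in the neighbourhood, and the second because $I(F)\ge4\max f^2$. So a list of the order of $1/\alpha$ convex criteria is necessary and sufficient to come within a constant factor of the information bound.

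Under heavy contamination the constant for a single criterion can be found, for every strongly unimodal model.

**Theorem 5.** *Let $G$ be strongly unimodal, not necessarily symmetric, and let $\alpha<1/9$. Then in $\mathcal G_\varepsilon(G)$,*

$$(1-9\alpha)^2\,V_W\le V_C\le V_R\le V_W .$$

**Proof.** We build a closed family from polygons whose vertices are spaced $\alpha$ apart.

Fix an integer $q\ge2$ and put $u_i=i\alpha/q$. Let $h$ be the polygon interpolating $h_0$ at $u_0,\dots,u_q$, extended by zero. For $0<i<q$, let $M\nu_i\ge0$ be the drop in its slope at $u_i$, where $\sum\nu_i=1$. With $S=\int h_0=\alpha^2\int g^2$,

$$M=h'(0+)-h'(\alpha-),\qquad\sum_i\nu_iu_i(\alpha-u_i)=\frac2M\int h\le\frac{2S}M .$$

Let $c(t)=[(t-\alpha)(1-\alpha-t)]^+$. For each of the $q$ lattices $T=u_i+\alpha\mathbb Z$, define

$$K_T=\sum_\tau c(\tau)\Gamma(\cdot,\tau),\qquad Z_T=\sum_i\nu_iK_{T+u_i}.$$

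Here and below, $\tau$ runs over $T\cap[0,1]$.

*Step 1: comparison of $Z_T$ with $K_T$.* If $[\tau,\tau+\alpha]\subset[0,1]$ and $0<u<\alpha$, then

$$\Gamma(\cdot,\tau+u)=(1-u/\alpha)\Gamma(\cdot,\tau)+(u/\alpha)\Gamma(\cdot,\tau+\alpha)+\Delta_{\tau,u},$$

where $\Delta_{\tau,u}\ge0$ is the tent on $[\tau,\tau+\alpha]$ whose slope drops by 1 at $\tau+u$. Note that $\sum_i\nu_i\Delta_{\tau,u_i}=h(\cdot-\tau)/M$.

Substitute this decomposition into $Z_T$. The coefficient of $\Gamma(\cdot,\tau)$ becomes

$$\sum_i\nu_i\big[(1-u_i/\alpha)\,c(\tau+u_i)+(u_i/\alpha)\,c(\tau+u_i-\alpha)\big].$$

This is nonnegative. Because $c(t)+t^2$ is convex, it is also at least $c(\tau)-2S/M$. Put

$$c_\tau=\min_{[\tau,\tau+\alpha]}c,\qquad W=\sum_\tau\min\{c(\tau),2S/M\}\,\Gamma(\cdot,\tau).$$

We have shown that

$$Z_T\ge K_T-W+M^{-1}\sum_\tau c_\tau h(\cdot-\tau).\tag{3.7}$$

*Step 2: two estimates.* For $J\in\mathcal J$, the function $P(\tau)=\int\Gamma(t,\tau)\,dJ(t)=-\int_0^\tau J$ is concave and nonnegative. The trapezoidal rule underestimates its integral, so

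$$\alpha\sum_{\alpha<\tau<1-\alpha}P(\tau)\le\int_0^1P=\int_0^1(t-\tfrac12)J(t)\,dt\le\frac{\|J\|}{\sqrt{12}} .$$

Hence $N(W)\le2S/(\sqrt{12}\,M\alpha)$.

Each level set $\{c>y\}$ is an interval. An interval of length $L$ contains at least $L/\alpha-2$ of the blocks $[\tau,\tau+\alpha]$. Integrating over $y$ gives

$$\alpha\sum_\tau c_\tau\ge\int c-2\alpha\max c=\frac{(1-2\alpha)^2(1-5\alpha)}6\ge\frac{1-9\alpha}6 .$$

Thus $w=MW/\sum_\tau c_\tau$ satisfies $N(w)\le\sqrt{12}\,S/(1-9\alpha)$.

*Step 3: the closed family.* List the points with $c_\tau>0$ as $\tau_1,\dots,\tau_r$. Put $\gamma_j=c_{\tau_j}/(2M)$ and

$$K_{T,j}=K_T+\sum_{l<j}\gamma_l\big(h(\cdot-\tau_l)-w\big),\qquad1\le j\le r+1 .$$

These polygons are concave. Indeed, at $\tau\in T$ the slope of $K_T$ drops by $c(\tau)$. The terms in $h$ reduce this drop by at most $c(\tau)/2$, and so do the terms in $w$. Off $T$ the slope cannot rise. For $j\le r$, the polygon $K_{T,j}$ is affine on $B_{\tau_j}$, so $(K_{T,j},\tau_j)$ is a state.

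Take all these states, over all $q$ lattices. The family contains each $K_T=K_{T,1}$. In (3.4) use $\beta=1/\gamma_j$, with $Z=K_{T,j+1}$ if $j<r$, and $Z=(K_T+Z_T)/2$ if $j=r$. By (3.7), $Z\ge K_{T,j+1}$ in the second case too. In both cases,

$$h_{\tau_j}-\beta(Z-K_{T,j})\le h_{\tau_j}-h(\cdot-\tau_j)+w .$$

The family is therefore closed at level $\|h_0'-h'\|+\sqrt{12}\,S/(1-9\alpha)$. The first term tends to zero as $q\to\infty$. Since $V_W=1/(12S^2)$, Lemma 3 completes the proof. □

## 4. A numerical comparison

Table 4.1 evaluates the exact formulas above. For the logistic law, $V_I$ is given by (3.6) with $\omega=(1-\alpha^2)^{1/2}$. For the Laplace law, $V_I=\alpha^{-2}$.

**Table 4.1.** Maximum asymptotic variances over $\mathcal G_\varepsilon(G)$

| $G$ | $\varepsilon$ | Information bound $V_I$ | Convex minimax $V_C=V_R$ | Wilcoxon $V_W$ |
|---|---|---|---|---|
| Logistic | 0.05 | 3.52 | 3.55 | 3.68 |
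| Logistic | 0.10 | 4.08 | 4.20 | 4.57 |
| Logistic | 0.15 | 4.71 | 5.06 | 5.75 |
| Laplace | 1/3 | 2.25 | 6 | 6.75 |
| Laplace | 1/2 | 4 | 20 | 21.33 |
| Laplace | 4/5 | 25 | 825 | 833.33 |

The cost of convexity is small under light contamination and grows without bound as $\varepsilon\to1$. In every row the Wilcoxon estimator, which needs neither $\varepsilon$ nor the scale, is within 14% of the best convex criterion.

For the normal model, Theorems 3–5 bound $V_C$ but do not determine it at a fixed $\varepsilon$. Our lower bounds for general criteria also do not cover non-Gaussian designs, or criteria that are themselves estimated from the data.
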